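\documentclass[11pt]{amsart}
\usepackage[margin=1.08in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator*{\avg}{avg}
\newtheorem{mainthm}{Theorem}
\renewcommand{\themainthm}{\Alph{mainthm}}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}

\title{Typical Bohnenblust--Hille Ratios by Volume and Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Pellegrino and Teixeira proved that a complex $m$-homogeneous polynomial with prescribed monomials, and with coefficients uniform on the Euclidean sphere, has Bohnenblust--Hille ratio larger than $1$ with probability $O(m^{-2}\log m)$, uniformly in the support and the dimension. We give a short elementary proof of the stronger bound $O(m^{-2})$. It consists of a linear change of variables for small supports and Chebyshev's inequality for large ones. Moment estimates also give their five other main theorems: the vanishing criterion, the typical scale and lower deviations on the full complex spaces, the criterion for the full real spaces, the critical regime, and the multilinear asymptotic in fixed dimension. The proofs use no Brascamp--Lieb inequality, Gaussian comparison, packing or chaining.
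\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

In their solution of Bohr's problem on Dirichlet series, Bohnenblust and Hille \cite{BH} bounded the $\ell_{2m/(m+1)}$-norm of the coefficients of a complex $m$-homogeneous polynomial by a multiple of its supremum on the polydisc. The best constant depends only on $m$. Its growth was shown to be at most exponential in \cite{DFOOS}, subexponential in \cite{BPS}, and at most polynomial in \cite{PTgrowth}.

Pellegrino and Teixeira \cite{PT} found that in large degree the constant $1$ works for most coefficient vectors, whatever the support. They also determined the typical ratio of the two norms in several settings. Their later paper \cite{PTrigid} characterizes the supports of a fixed size on which, in large degree, the constant $1$ works for all coefficient vectors. We know of no proofs of the probabilistic theorems other than those in \cite{PT}, and our purpose is to give simpler ones.

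For $m\ge2$ and $n\ge1$, let
\[
 \mathcal M_{m,n}:=\{\alpha\in\mathbb N_0^n:|\alpha|=m\},\qquad q_m:=\frac{2m}{m+1}.
\]
A \emph{support} of degree $m$ is a nonempty subset $\Lambda$ of some $\mathcal M_{m,n}$. For $0\ne a\in\CC^\Lambda$, define
\[
 P_a(z):=\sum_{\alpha\in\Lambda}a_\alpha z^\alpha,\qquad
 \|P_a\|_\infty:=\max_{\TT^n}|P_a|,\qquad
 R_m(a):=\frac{\|a\|_{q_m}}{\|P_a\|_\infty}.
\]
The uniform probability on the Euclidean unit sphere of $\CC^\Lambda$ is denoted by $\mu_\Lambda$, or by $\mu_{m,n}$ when $\Lambda=\mathcal M_{m,n}$.

We keep the lettering of \cite{PT}. The principal result is Theorem~\ref{A}, which appears there with $C(\log m)/m^2$ on the right-hand side.

\begin{mainthm}\label{A}
For an absolute constant $C$ and every support $\Lambda$ of degree $m\ge2$,
\begin{equation}\label{eq:A}
 \mu_\Lambda\{R_m>1\}\le \frac C{m^2}.
\end{equation}
Consequently, given a support $\Lambda_m$ in each degree, $\bigotimes_m\mu_{\Lambda_m}$-almost every sequence $(a^{(m)})$ has $R_m(a^{(m)})\le1$ for all but finitely many $m$. No smaller threshold has this property.
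\end{mainthm}

The next five theorems have the same hypotheses and conclusions as in \cite{PT}. Limits are taken as $m\to\infty$.

\begin{mainthm}\label{B}
For supports $\Lambda_m$ of degree $m$, one has $R_m\to0$ in $\mu_{\Lambda_m}$-measure if and only if $|\Lambda_m|\to\infty$.
\end{mainthm}

\begin{mainthm}[The full polynomial space]\label{C}
Put
\[
 N_{m,n}:=\binom{m+n-1}m,\qquad
 H_{m,n}:=\frac{n-1}2\log\Bigl(m+\frac{m^2}n\Bigr),\qquad
 W:=\frac{\sqrt{H_{m,n}}}{N_{m,n}^{1/(2m)}}R_m.
\]
Uniformly in $n\ge2$, we have $W\to1$ in $\mu_{m,n}$-measure and, for each fixed $0<y<1$,
\[
 H_{m,n}^{-1}\log\mu_{m,n}\{W<y\}\longrightarrow-(y^{-2}-1).
\]
For fixed $n\ge2$ this gives $\sqrt{\log m}\,R_m\to(n-1)^{-1/2}$ in measure.
\end{mainthm}

For real coefficients, define $R_m^{\RR}$ by taking the supremum over $[-1,1]^n$, and let $\mu^{\RR}_{m,n}$ be the uniform probability on the unit sphere of $\RR^{\mathcal M_{m,n}}$.

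\begin{mainthm}[The real case]\label{D}
One has $R_m^{\RR}\to0$ in $\mu^{\RR}_{m,n_m}$-measure if and only if $n_m\to\infty$. For fixed $n\ge1$ and $\varepsilon>0$, some compact interval $I_{n,\varepsilon}\subset(0,\infty)$ satisfies $\mu^{\RR}_{m,n}\{R_m^{\RR}\in I_{n,\varepsilon}\}\ge1-\varepsilon$ for all large $m$.
\end{mainthm}

\begin{mainthm}\label{E}
If $n_m/m\to1$, then $\sqrt{m\log m}\,R_m\to2\sqrt2$ in $\mu_{m,n_m}$-measure.
\end{mainthm}

For an $m$-linear form on $(\CC^n)^m$, let $R^{\mathrm{ML}}_{m,n}$ be the $\ell_{q_m}$-norm of its coefficients divided by its supremum on the product of the unit polydiscs.

\begin{mainthm}\label{F}
Fix $n\ge2$. For coefficients uniform on the unit sphere of $\CC^{n^m}$,
\[
 \sqrt{m\log m}\,R^{\mathrm{ML}}_{m,n}\longrightarrow\sqrt{\frac{2n}{n-1}}\qquad\text{in measure}.
\]
\end{mainthm}

\subsection*{Proof architecture}
The proof of Theorem~\ref{A} ends in Section~\ref{sec:A} and uses nothing from later sections. The table shows what is replaced.

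\begin{center}\small
\begin{tabular}{@{}p{.2\textwidth}p{.42\textwidth}p{.31\textwidth}@{}}
\toprule
Step & Argument in \cite{PT} & Argument here\\
\midrule
A, small supports & An extreme Fourier coefficient of $|P|^2$, a product of Gaussians, and conditional Brascamp--Lieb & Evaluation at $|\Lambda|$ points (Lemma~\ref{lem:flat})\\[3pt]
A, other supports, and B & Brascamp--Lieb in one range; packing and Slepian's inequality in another & Chebyshev's inequality (Lemma~\ref{lem:cheb})\\[3pt]
C, E and F & Two chaining arguments, two packings, Slepian and Brascamp--Lieb & One moment criterion (Proposition~\ref{prop})\\[3pt]
D & Dudley's integral, Hamming packing and Slepian & Doob's and Chebyshev's inequalities\\
\bottomrule
\end{tabular}
\end{center}

Both papers use Gaussian concentration for Theorems~\ref{C}, \ref{E} and~\ref{F}. Some auxiliary bounds in \cite{PT}, such as the doubly exponential tails for large supports, are stronger than the theorems require, and we do not recover them.

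Several ingredients come from \cite{PT} and are proved again below. They are the reductions in Section~\ref{sec:prelim}, the treatment of two monomials, the count behind \eqref{eq:count}, and the converse in Theorem~\ref{B}. In the later sections they are the centering of the exponents and their covariance, the generating function at radius $m/(m+n)$, the separation of numerator and denominator, the reduction of the real covariance to degree two, and the deduction of Theorem~\ref{E}.

The second moment of an exponential integral was used to bound a random maximum from below by Salem and Zygmund \cite{SZ}, and smoothed level sets were used by Hal\'asz \cite{Halasz}. Improving a weak second-moment bound by concentration is a device of Frieze \cite{Frieze}. Our upper estimate adapts the usual proof of Morrey's inequality. For a different use of high moments to bound norms of random tensors, see \cite{DM}.

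\section{Notation and preliminaries}\label{sec:prelim}

Given a support $\Lambda$ of degree $m$, write $N:=|\Lambda|$ and $u:=N^{1/m}$. The letters $c,C$ stand for positive absolute constants, and integrals over a torus use Haar probability measure. Since $1/q_m=1/2+1/(2m)$, H\"older's inequality gives
\begin{equation}\label{eq:holder}
 \|a\|_2\le\|a\|_{q_m}\le\sqrt u\,\|a\|_2.
\end{equation}

Let $g=(g_\alpha)_{\alpha\in\Lambda}$ have independent complex Gaussian coordinates with density $\pi^{-1}e^{-|w|^2}$. Its direction $g/\|g\|_2$ has law $\mu_\Lambda$ and is independent of $\|g\|_2$. Set
\[
 X(z):=\frac{P_g(z)}{\sqrt N},\qquad
 K(z):=\frac1N\sum_{\alpha\in\Lambda}z^\alpha,\qquad
 \kappa_j:=\int_{\TT^n}|K|^{2j}\quad(j\ge1).
\]
For $z,w\in\TT^n$, the variable $X(z)$ is standard complex Gaussian and $\E X(z)\overline{X(w)}=K(z\overline w)$. The sequence $(\kappa_j)$ is nonincreasing because $|K|\le1$. The coefficients of $K^j$ are nonnegative and sum to $1$, so Parseval's identity gives
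\begin{equation}\label{eq:maxcoef}
 \kappa_j\le\text{the largest coefficient of }K^j.
\end{equation}
Every ordered factorization of a monomial of degree $mj$ into $j$ monomials arises by giving each of its $mj$ linear factors one of $j$ labels. Hence
\begin{equation}\label{eq:count}
 \kappa_j\le(j^m/N)^j.
\end{equation}

\section{Coefficient-sphere estimates}

\subsection{A volume estimate}
If $\|P_a\|_\infty$ is close to $\|a\|_2$, most values of $P_a$ lie in a thin annulus. We turn this into a volume bound by using $N$ of those values as coordinates.

\begin{lemma}\label{lem:flat}
For every support and every $0<\varepsilon\le1$,
\[
 \mu_\Lambda\{\|P_a\|_\infty^2\le1+\varepsilon\}\le\frac{3e}N(3e\varepsilon)^{N-1}.
\]
\end{lemma}

\begin{proof}
As a function of $(z_1,\ldots,z_N)\in(\TT^n)^N$, the determinant $\det(z_i^\alpha)_{i\le N,\,\alpha\in\Lambda}$ is a signed sum of $N!$ distinct characters. Its mean square modulus is therefore $N!$, a case of Andr\'eief's identity. So we can fix $z_1,\ldots,z_N$ for which the linear map $a\mapsto(P_a(z_i))_{i\le N}$ has real Jacobian at least $N!$.

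Let $\nu$ be the measure to be estimated, which we may assume positive, and put
\[
 A:=\{a\in\CC^\Lambda:\ 1\le\|a\|_2^2\le1+\varepsilon,\ \ \|P_a\|_\infty^2\le(1+\varepsilon)\|a\|_2^2\}.
\]
The unit ball of $\CC^N$ has volume $\pi^N/N!$, so
\begin{equation}\label{eq:shell}
 \vol A=\nu\,\frac{\pi^N}{N!}\bigl((1+\varepsilon)^N-1\bigr)\ge\nu\,\frac{\pi^N}{N!}\,N\varepsilon.
\end{equation}

For $w\in\CC$, let $D(w):=(1+3\varepsilon-|w|^2)/(3\varepsilon)$. If $a\in A$, then $D(P_a(z))\ge0$ on $\TT^n$, because $(1+\varepsilon)^2\le1+3\varepsilon$. By Parseval's identity, its mean over $z$ is at most $1$.

For $\zeta\in\TT^n$, the rotation $a\mapsto(a_\alpha\zeta^\alpha)_\alpha$ preserves both $A$ and volume. Thus the mean of $D(P_a(z))$ over $a\in A$ does not depend on $z$, and by Fubini's theorem it too is at most $1$. Jensen's inequality and the change of variables $w_i=P_a(z_i)$ now give
\[
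 e^{-N}\vol A\le\int_A\exp\Bigl(-\sum_{i=1}^ND(P_a(z_i))\Bigr)da
 \le\frac1{N!}\Bigl(\int_{\{D\ge0\}}e^{-D(w)}\,dw\Bigr)^N
 \le\frac{(3\pi\varepsilon)^N}{N!}.
\]
Comparison with \eqref{eq:shell} yields $\nu N\varepsilon\le(3e\varepsilon)^N$.
\end{proof}

\subsection{A second-moment estimate}

\begin{lemma}\label{lem:cheb}
If $N\ge2$ and $L:=\min\{m,\log N\}$, then
\[
 \mu_\Lambda\{R_m\ge34/\sqrt L\}\le10e^{-L/3}.
\]
\end{lemma}

\begin{proof}
Call the left-hand side $\nu$. We may assume $b:=L/3\ge2$, since otherwise the bound exceeds $1$. Put
\[
 k:=\lfloor ue^{-L/m}\rfloor,\qquad t:=bk,\qquad
 Z:=\int_{\TT^n}\exp\bigl(2\sqrt t\,\re X(z)-t\bigr)\,dz.
\]
As $ue^{-L/m}\ge\max\{1,u/e\}$, we have $k\ge\max\{1,u/6\}$. Thus $t\ge2$ and $t\ge Lu/18$. Also $k^m/N\le e^{-3b}$.

The Gaussian Laplace transform gives $\E Z=1$ and $\E Z^2=\int e^{2t\re K}=\int|e^{tK}|^2$. The powers of $K$ are homogeneous of different degrees, hence orthogonal, and therefore
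\[
 \Var Z=\sum_{j\ge1}\Bigl(\frac{t^j}{j!}\Bigr)^2\kappa_j.
\]
For $j\le k$, use \eqref{eq:count}, $j!\ge(j/e)^j$ and $eb\le e^b$ to bound the $j$th term by
\[
 \bigl(e^2b^2k^2j^{m-2}/N\bigr)^j\le\bigl(e^{2b}k^m/N\bigr)^j\le e^{-bj}.
\]
The terms with $j>k$ sum to at most $e^{2t}\kappa_k\le e^{2bk}e^{-3bk}\le e^{-b}$. Hence $\Var Z\le\frac52e^{-b}$.

By Markov's inequality, $\Prob\{\|g\|_2^2\le4N\}\ge3/4$. Since radius and direction are independent, with probability at least $3\nu/4$ we have both $\|g\|_2^2\le4N$ and $R_m(g)\ge34/\sqrt L$. On this event \eqref{eq:holder} gives
\[
 \|X\|_\infty^2\le\frac{4uL}{34^2}\le\frac t{16},
 \qquad\text{so}\qquad Z\le e^{-t/2}\le e^{-1}.
\]
By Chebyshev's inequality, $3\nu/4\le(1-e^{-1})^{-2}\Var Z\le3\Var Z$. Thus $\nu\le10e^{-b}$.
\end{proof}

\section{Proof of Theorem A}\label{sec:A}

\begin{proof}
\textbf{Case 1: $N\le2$.} Two terms with distinct exponents can be given the same argument at some point of the torus. Hence $\|P_a\|_\infty=\|a\|_1\ge\|a\|_{q_m}$, and $R_m\le1$ everywhere.

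\smallskip\noindent
\textbf{Case 2: $3\le N\le e^{m/10}$.} Let $\varepsilon:=u-1\le e^{1/10}-1$. Then $3e\varepsilon\le1$ and $\varepsilon\le2(\log N)/m$. On the unit sphere, $R_m(a)>1$ forces $\|P_a\|_\infty^2<1+\varepsilon$ by \eqref{eq:holder}. Lemma~\ref{lem:flat} gives
\[
 \mu_\Lambda\{R_m>1\}\le\frac{3e}N(3e\varepsilon)^2
 \le4(3e)^3\,\frac{(\log N)^2}{N}\,\frac1{m^2}\le\frac C{m^2}.
\]

\smallskip\noindent
\textbf{Case 3: $N>e^{m/10}$.} Here $L\ge m/10$. For $m\ge10\cdot34^2$, Lemma~\ref{lem:cheb} gives $\mu_\Lambda\{R_m>1\}\le10e^{-m/30}$. The remaining degrees are absorbed in $C$.

\smallskip
This proves \eqref{eq:A}. The bound is summable, so the almost sure statement follows from the Borel--Cantelli lemma. A single monomial has ratio $1$, which rules out a smaller threshold.
\end{proof}

\section{Proof of Theorem B}

\begin{proof}
If $|\Lambda_m|\to\infty$, then $L\to\infty$ in Lemma~\ref{lem:cheb}, and $R_m\to0$ in measure. Conversely, $\|P_a\|_\infty\le\sqrt N\|a\|_2\le\sqrt N\|a\|_{q_m}$. Thus $R_m\ge|\Lambda_m|^{-1/2}$ everywhere on the sphere, and convergence to zero forces $|\Lambda_m|\to\infty$.
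\end{proof}

\section{The full polynomial space}

We first prove a criterion for general supports, which will also apply to multilinear forms.

\subsection{The upper estimate}
Let $d\ge1$ be an integer and let $B\ge1$. We say that $\Lambda$ has \emph{type $(d,B)$} if there is a set $J$ of $d$ coordinates with two properties:
\begin{itemize}
\item every $|P_a|$ attains its maximum over $\TT^n$ at a point with $z_j=1$ for all $j\notin J$;
\item for $\alpha$ uniform on $\Lambda$, the covariance matrix $\Sigma$ of $\alpha_J:=(\alpha_j)_{j\in J}$ has operator norm at most $4B^2/d$.
\end{itemize}

\begin{lemma}\label{lem:upper}
If $\Lambda$ has type $(d,B)$, then for every integer $\ell\ge d$,
\[
 \E\|X\|_\infty^{2\ell}\le\ell!\,(CB\ell/d)^d.
\]
\end{lemma}

\begin{proof}
Let $\bar\alpha$ be the mean of $\alpha_J$, and define
\[
 F(\theta):=N^{-1/2}\sum_{\alpha\in\Lambda}g_\alpha e^{i\langle\alpha_J-\bar\alpha,\theta\rangle}\qquad(\theta\in\RR^d).
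\]
Then $\sup|F|=\|X\|_\infty$. Shifting a coordinate by $2\pi$ multiplies $F$ by a unimodular constant, so $|F|$ and the Euclidean length $|\nabla F|$ are functions on the $d$-torus.

Put $p:=2\ell$ and $\eta:=d/(B\ell)\le1$. For $h\in[-\eta,\eta]^d$,
\[
 |F(\theta)|\le|F(\theta+h)|+\eta\sqrt d\int_0^1|\nabla F(\theta+sh)|\,ds.
\]
Take $L^p$-norms with $h$ uniform on this cube. The point $\theta+sh$ is then uniform on a set of Haar measure $(s\eta/\pi)^d$. Since $\int_0^1s^{-d/p}\,ds\le2$, we obtain
\begin{equation}\label{eq:morrey}
 \sup|F|\le(\pi/\eta)^{d/p}\bigl(\|F\|_p+2\eta\sqrt d\,\|\nabla F\|_p\bigr).
\end{equation}

At each point, $\E|F|^p=\ell!$ and $\nabla F$ has the law of $\Sigma^{1/2}\xi$, with $\xi$ standard Gaussian in $\CC^d$. As $\E|\xi|^p=\ell!\binom{d+\ell-1}{\ell}\le2^p\ell!$, it follows that $\E|\nabla F|^p\le(4B/\sqrt d)^p\,\ell!$. Minkowski's inequality applied to \eqref{eq:morrey} gives
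\[
 \E\|X\|_\infty^{p}\le\ell!\,(\pi/\eta)^d(1+8\eta B)^{2\ell}\le\ell!\,(\pi e^{16}B\ell/d)^d.\qedhere
\]
\end{proof}

\subsection{The lower estimate}

\begin{lemma}\label{lem:lower}
For every support, every integer $k\ge1$, and all $t>0$ and $0<\rho<1$,
\[
 \Prob\{\|X\|_\infty^2>t\}\ge\bigl(\rho^{-2k}\kappa_ke^t+(1+2t)e^{2\rho t}\bigr)^{-1}.
\]
\end{lemma}

\begin{proof}
Let $Y$ be the Haar measure of $\{z:|X(z)|^2>t\}$. Then $\E Y=e^{-t}$ and
\[
 \E Y^2=\iint\Prob\{|X(z)|^2>t,\ |X(w)|^2>t\}\,dz\,dw.
\]
The pairs with $|K(z\overline w)|>\rho$ have measure at most $\rho^{-2k}\kappa_k$, and on them we bound the integrand by $e^{-t}$.

For any other pair, the covariance matrix of $(X(z),X(w))$ has norm at most $1+\rho$. So $|X(z)|^2+|X(w)|^2$ is stochastically dominated by $1+\rho$ times a sum of two independent exponential variables of mean one. That sum exceeds $s$ with probability $(1+s)e^{-s}$. Taking $s=2t/(1+\rho)$ bounds the integrand by $(1+2t)e^{-2t+2\rho t}$. Now apply $\Prob\{Y>0\}\ge(\E Y)^2/\E Y^2$.
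\end{proof}

\subsection{A criterion for the exact scale}
We use Gaussian concentration in the following form \cite[Section~5.4]{BLM}. If $f:\CC^N\to\RR$ is $\lambda$-Lipschitz for the Euclidean norm, then
\begin{equation}\label{eq:conc}
 \Prob\{|f(g)-\E f(g)|\ge s\}\le2e^{-s^2/\lambda^2}\qquad(s>0).
\end{equation}

\begin{proposition}\label{prop}
For each $m$, let $\Lambda_m$ be a support of degree $m$ and type $(d,B)=(d_m,B_m)$, and put $H:=d\log B$. Suppose that $B\to\infty$, that $N/H\to\infty$, and that some positive integers $k=k_m$ satisfy
\begin{equation}\label{eq:criterion}
 k=o(H),\qquad \kappa_k\le e^{-(1-o(1))H}.
\end{equation}
Then $W:=\sqrt{H/u}\,R_m$ tends to $1$ in $\mu_{\Lambda_m}$-measure, and for each fixed $0<y<1$,
\[
 H^{-1}\log\mu_{\Lambda_m}\{W<y\}\longrightarrow-(y^{-2}-1).
\]
\end{proposition}

\begin{proof}
Write $W(g)=U/V$, where $U:=N^{-1/q_m}\|g\|_{q_m}$ and $V:=\|X\|_\infty/\sqrt H$. Note that $H\to\infty$.

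\smallskip\noindent\emph{The denominator.} We claim that for every fixed $x\ge1$,
\begin{equation}\label{eq:rate}
 \Prob\{V>x\}=e^{-(x^2-1+o(1))H}.
\end{equation}
The integer $\ell:=\lfloor x^2H\rfloor$ is at least $d$ for large $m$. Markov's inequality, Lemma~\ref{lem:upper} and Stirling's formula give
\[
 \Prob\{V>x\}\le\frac{\ell!}{\ell^\ell}\,e^H(Cx^2\log B)^d=e^{-(x^2-1+o(1))H}.
\]
For fixed $\rho\in(0,1)$, Lemma~\ref{lem:lower} and \eqref{eq:criterion} give
\[
 \Prob\{V>x\}^{-1}\le e^{(x^2-1+o(1))H}+e^{(2\rho x^2+o(1))H}.
\]
Since $\rho$ can be arbitrarily small, \eqref{eq:rate} follows.

By Cauchy--Schwarz, $V$ is an $H^{-1/2}$-Lipschitz function of $g$. Hence $\Prob\{|V-\E V|\ge\varepsilon\}\le2e^{-\varepsilon^2H}$ for every $\varepsilon>0$. The case $x=1$ of \eqref{eq:rate} says that $\Prob\{V>1\}=e^{-o(H)}$, which forces $\liminf\E V\ge1$. Therefore $\Prob\{V<1-\varepsilon\}\to0$. Together with \eqref{eq:rate} for $x>1$, this shows that $V\to1$ in probability.

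\smallskip\noindent\emph{The numerator.} By \eqref{eq:holder}, $U$ is $N^{-1/2}$-Lipschitz, and integrating \eqref{eq:conc} gives $\Var U\le2/N$. As $1\le q_m\le2$, the mean $\E U$ is within $\sqrt{2/N}$ of
\[
 (\E U^{q_m})^{1/q_m}=\Gamma(1+q_m/2)^{1/q_m}\longrightarrow1.
\]
So, for fixed $\varepsilon>0$ and large $m$,
\[
 \delta:=\Prob\{|U-1|>\varepsilon\}\le2e^{-\varepsilon^2N/4}.
\]
In particular $U/V\to1$ in probability. For $0<\varepsilon<1-y$ we also have
\[
 \Prob\Bigl\{V>\frac{1+\varepsilon}y\Bigr\}-\delta\le\Prob\Bigl\{\frac UV<y\Bigr\}\le\Prob\Bigl\{V>\frac{1-\varepsilon}y\Bigr\}+\delta.
\]
Because $N/H\to\infty$, the error $\delta$ is negligible beside the probabilities in \eqref{eq:rate}. Let $m\to\infty$ and then $\varepsilon\downarrow0$.
\end{proof}

\subsection{Proof of Theorem C}

\begin{proof}
Uniformity in $n$ is equivalent to convergence along every sequence $n=n_m\ge2$. Fix such a sequence and take
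\[
 \Lambda_m=\mathcal M_{m,n},\qquad d:=n-1,\qquad B^2:=m+m^2/n,
\]
so that $H=H_{m,n}$. We check the hypotheses of Proposition~\ref{prop}. Since $m\le B^2\le m^2$, we have $B\to\infty$ and $H\le n\log m$. Moreover $N=\prod_{j=1}^{n-1}(1+m/j)\ge(m+1)n/2$, so $N/H\to\infty$.

\smallskip\noindent\emph{The type.} Homogeneity allows us to set $z_n=1$. For uniform $\alpha$, the mean of $\alpha_1$ is $m/n$. The sum $\sum_{|\alpha|=m}\binom{\alpha_1}2$ is the coefficient of $x^m$ in $x^2(1-x)^{-n-2}$, namely $\binom{m+n-1}{n+1}$. Thus
\[
 v:=\Var\alpha_1\le\E\alpha_1^2=\frac{2m(m-1)}{n(n+1)}+\frac mn\le\frac{2B^2}n.
\]
The coordinates of $\alpha$ are exchangeable with constant sum, so the off-diagonal covariances equal $-v/(n-1)$. Hence $\|\Sigma\|\le2v\le4B^2/d$.

\smallskip\noindent\emph{Condition \eqref{eq:criterion}.} Put
\[
 r:=\frac m{m+n},\qquad \phi(w):=\frac{1-r}{1-rw},\qquad s^2:=\frac r{(1-r)^2}=\frac{B^2}n.
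\]
Every Taylor coefficient of $\phi^k$ is at most $2/(s\sqrt k)$. For $k=1$ this holds because $1-r\le1/s$. For $k\ge2$ and $|\theta|\le\pi$, Bernoulli's inequality gives
\[
 |\phi(e^{i\theta})|^k=\bigl(1+4s^2\sin^2(\theta/2)\bigr)^{-k/2}\le\bigl(1+2ks^2\theta^2/\pi^2\bigr)^{-1}.
\]
The mean of $|\phi|^k$ on the circle, which bounds every coefficient, is therefore at most $\pi/(2s\sqrt{2k})\le2/(s\sqrt k)$.

The $m$-homogeneous part of $\prod_{j=1}^n\phi(z_j)$ is $\tau K$, where by Stirling's formula
\[
 \tau=Nr^m(1-r)^n=\frac n{m+n}\binom{m+n}m\frac{m^mn^n}{(m+n)^{m+n}}
 \ge\frac{cn}{m+n}\sqrt{\frac{m+n}{mn}}=\frac cB.
\]
All coefficients are nonnegative, so $K^k$ is dominated coefficientwise by $\tau^{-k}\prod_j\phi(z_j)^k$. By \eqref{eq:maxcoef},
\[
 \kappa_k\le(CB)^k\Bigl(\frac{2\sqrt{n/k}}B\Bigr)^n.
\]
For $m\ge3$, choose $k:=\lceil n/\log m\rceil$. Then $k\le n\le2d=o(H)$, while $n/k\le\log m$ and $n-k\ge d(1-2/\log m)$. Since $\log B\ge\frac12\log m$,
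\[
 \kappa_k\le B^{-(n-k)}\bigl(C\sqrt{\log m}\bigr)^n\le e^{-(1-o(1))H}.
\]

Proposition~\ref{prop} now gives both uniform assertions. For fixed $n$, one has $u\to1$ and $H\sim(n-1)\log m$, which gives the last one.
\end{proof}

\section{The real case}

In this section $\Lambda=\mathcal M_{m,n}$ with $n\ge2$, the vector $g$ is standard real Gaussian, and $X=P_g/\sqrt N$. Put $M:=\max_{[-1,1]^n}|X|$.

\subsection{Fixed dimension}
We use the multiparameter form of Doob's inequality \cite{Wichura}. For independent centered square-integrable variables $\xi_\beta$ indexed by $\{0,\ldots,m\}^d$, the rectangular sums $S_\gamma:=\sum_{\beta\le\gamma}\xi_\beta$ satisfy
\begin{equation}\label{eq:doob}
 \E\max_\gamma S_\gamma^2\le4^d\sum_\beta\E\xi_\beta^2.
\end{equation}

\begin{lemma}\label{lem:realfixed}
For all $m,n\ge2$, one has $\E M\le n4^{n-1}$.
\end{lemma}

\begin{proof}
By homogeneity, the maximum is attained at a point with some coordinate equal to $1$. Choosing that coordinate and the signs of the others gives $n2^{n-1}$ pieces. By symmetry, the maximum on each piece has the same law as the maximum on $[0,1]^{n-1}\times\{1\}$.

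On that piece $P_g=\sum_\beta\xi_\beta x^\beta$, where $\xi_\beta=g_{(\beta,m-|\beta|)}$ for $|\beta|\le m$ and $\xi_\beta=0$ otherwise. This value is a convex combination of the sums $S_\gamma$. Indeed, it is the mean of $S_\gamma$ over independent indices $\gamma_j\in\{0,\ldots,m\}$ with $\Prob\{\gamma_j\ge l\}=x_j^l$ for $0\le l\le m$. By \eqref{eq:doob}, the maximum of $|X|$ on each piece has mean at most $2^{n-1}$.
\end{proof}

\subsection{Growing dimension}

\begin{lemma}\label{lem:realgrowing}
If $t\to\infty$ and $t/n\to0$, then $\Prob\{M\le\sqrt t/4\}\to0$, uniformly in $m\ge2$.
\end{lemma}

\begin{proof}
Let $\lambda$ be uniform on the simplex $\{\lambda\in[0,1]^n:\sum_j\lambda_j=1\}$. Dirichlet's integral gives $\E\lambda^\alpha=(n-1)!\,\alpha!/(|\alpha|+n-1)!$. For $x\in\{-1,1\}^n$, the multinomial theorem and the bound $|\langle\lambda,x\rangle|\le1$ then yield
\[
 K(x)=\E\langle\lambda,x\rangle^m\le\E\langle\lambda,x\rangle^2=\frac{n+(\sum_jx_j)^2}{n(n+1)}.
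\]
Put $Z:=\avg_x\exp(\sqrt t\,X(x)-t/2)$, the average being over $\{-1,1\}^n$. Then $\E Z=1$. With $\xi$ standard real Gaussian and $t<n/2$,
\[
 \E Z^2=\avg_xe^{tK(x)}\le e^{t/n}\,\E\cosh^n\Bigl(\frac{\sqrt{2t}\,\xi}n\Bigr)
 \le e^{t/n}\,\E e^{t\xi^2/n}=\frac{e^{t/n}}{\sqrt{1-2t/n}}\longrightarrow1.
\]
By Chebyshev's inequality, $Z\to1$ in probability. But $M\le\sqrt t/4$ implies $Z\le e^{-t/4}$.
\end{proof}

\subsection{Proof of Theorem D}

\begin{proof}
For $n=1$ the ratio equals $1$. For $n\ge2$ we have $N\ge m+1$, so $\|g\|_2/\sqrt N\to1$ in probability, uniformly in $n$. By \eqref{eq:holder}, with probability tending to one,
\begin{equation}\label{eq:real}
 \frac1{2M}\le R_m^{\RR}(g)\le\frac{2\sqrt u}M.
\end{equation}

If $n$ is fixed, then $u\to1$. Lemma~\ref{lem:realfixed} gives $\Prob\{M>T\}\le n4^{n-1}/T$. Since $X(1,\ldots,1)$ is standard Gaussian, also $\Prob\{M<1/T\}\le1/T$. For $T$ large, \eqref{eq:real} shows that $I_{n,\varepsilon}=[1/(2T),4T]$ works. If $n_m\not\to\infty$, then $n_m$ is constant along a subsequence, and so $R_m^{\RR}$ cannot tend to zero in measure.

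If $n=n_m\to\infty$, then $1\le u\le e(m+n)/m=o(n)$. Apply Lemma~\ref{lem:realgrowing} with $t=\sqrt{un}$. By \eqref{eq:real}, with probability tending to one, $R_m^{\RR}(g)\le8(u/n)^{1/4}\to0$.
\end{proof}

\section{Proof of Theorem E}

\begin{proof}
When $n_m/m\to1$, Stirling's formula gives $N_{m,n_m}^{1/(2m)}\to2$, and $H_{m,n_m}\sim\frac12m\log m$. Substitute these in Theorem~\ref{C}.
\end{proof}

\section{Multilinear forms}

\begin{proof}[Proof of Theorem~\ref{F}]
An $m$-linear form is an $m$-homogeneous polynomial in $m$ blocks of $n$ variables, whose monomials take one variable from each block. For this support, $R_m=R^{\mathrm{ML}}_{m,n}$, $N=n^m$ and $u=n$. Take
\[
 d:=(n-1)m,\qquad B:=\sqrt m,\qquad H=\frac{n-1}2\,m\log m.
\]
Then $B\to\infty$ and $N/H\to\infty$.

By multilinearity we may set one variable in each block equal to $1$. The blocks of a uniform exponent are independent, and each is a uniformly chosen basis vector of $\RR^n$. Hence $\|\Sigma\|\le1/n\le4B^2/d$, and the support has type $(d,B)$.

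The kernel $K$ is the product over the blocks of $(z_1+\cdots+z_n)/n$. The largest coefficient of $((z_1+\cdots+z_n)/n)^m$ occurs when the exponents differ by at most one. By Stirling's formula it is at most $C_nm^{-(n-1)/2}$. Thus \eqref{eq:maxcoef} gives $\kappa_m\le C_n^me^{-H}$, and \eqref{eq:criterion} holds with $k=m$. By Proposition~\ref{prop}, $\sqrt{H/n}\,R^{\mathrm{ML}}_{m,n}\to1$ in measure, which is the assertion.
\end{proof}

\end{document}
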